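# Removing an Unknown Selection Bias by Symmetry: Possible on the Sphere, Impossible on the Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reweighting methods for several biased databases need the biasing functions, or accurate estimates of them. We ask whether it is enough to know that these functions are translates of one profile under a compact group. Neither the profile nor the target distribution is assumed to be smooth, and in general the profile cannot be estimated at any uniform rate. For every compact metrizable group, we determine the minimax rate for estimating the debiasing weights, up to constants and an additive $n^{-1/2}$. The rate depends only on the number of irreducible representations in each dimension. Uniformly consistent learning is possible exactly when all these numbers are finite. On every sphere of dimension at least two, the bias can be removed at rate $n^{-1/2}$, with constants free of the dimension. On the circle, no sample size suffices in the worst case.

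**Keywords:** Biased sampling models; self-calibration; minimax rates; compact groups

## 1. Introduction

Training sets are often assembled from sources that each see a distorted part of the population. In the biased sampling model of Vardi (1985) and Gill et al. (1988), source $k$ draws from the target distribution tilted by a function $\omega_k$. When the $\omega_k$ are known and overlap, reweighting restores the usual learning rates (Laforgue & Clémençon, 2019). Clémençon, Laforgue and Vogel (2021), hereafter CLV21, showed that estimates of the $\omega_k$ with uniform error $O(n^{-1/2})$ are enough. They also proposed to let the $\omega_k$ act through a shared embedding of the images.

Such estimates have to come from somewhere. Multiplying every $\omega_k$ by a positive function, and dividing the target by it, leaves the law of the data unchanged. In their class imbalance experiment, CLV21 remove this ambiguity by assuming that the test class proportions are known. That experiment has another feature, which they do not exploit: its five biasing functions are cyclic shifts of a single function. The same structure appears whenever one device is used in several positions. This suggests the following question.

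*If we only know that all sources are the same device, placed differently, can the bias be removed, and from how many observations?*

We answer it when the placements form a compact group $G$. Let $r_d$ be the number of irreducible representations of $G$ of dimension $d$, possibly infinite. The rate is $\delta_n$, where

$$
\delta_n^2=\frac1n+\sup_{d\ge1}\ \frac1d\,\min\left\{1,\ \frac{\log(1+r_d/n)}{n}\right\}. \tag{1}
$$

We construct debiasing weights with error of order $\delta_n$, and show that this is optimal up to the term $1/n$ in (1). The constants do not depend on $G$. The profile is an arbitrary bounded function that may vanish on most of the group, and each source may supply only one observation.

For the rotation group of a sphere of dimension at least two, $\delta_n^2\le 3/n$, although the profile itself cannot be learned uniformly. Thus accurate debiasing does not require accurate biasing functions. For the circle, one cannot even choose reliably between two constant classifiers. In this model, the difficulty is set by the symmetry group of the embedding rather than by its dimension.

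Section 2 presents the model, the results and the procedure. Section 3 works out the main examples, and Section 4 discusses earlier work. Section 5 concludes. Proofs are in the Appendix.

## 2. Calibrating the Sources - Methodology

Throughout, $G$ is a compact metrizable group, possibly finite. Integrals, densities and $\|\cdot\|_2$ refer to its Haar probability measure. We write $\check f(t)=f(t^{-1})$ and $(f\star f')(t)=\int f(g)f'(g^{-1}t)\,dg$.

The letter $\rho$ ranges over the irreducible unitary representations of $G$, up to equivalence, and $d_\rho$ is the dimension of $\rho$. Set $\rho(f)=\int f(t)\rho(t)\,dt$. We use the standard identities (Folland, 2016, Chapter 5)

$$
\rho(f\star f')=\rho(f)\rho(f'),\qquad
\|f\|_2^2=\sum_\rho d_\rho\|\rho(f)\|_{\rm HS}^2,\qquad
\int|\langle\rho(t)\alpha,\alpha'\rangle|^2dt=\frac1{d_\rho}, \tag{2}
$$

where $\alpha,\alpha'$ are unit vectors. Matrix coefficients of distinct $\rho$ are orthogonal. The letters $c,C$ denote positive universal constants that may change from line to line.

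### 2.1. Sources with a Common Profile

Let $z=(x,y)$ have target distribution $p_{\rm test}$, and let $\bar z\in G$ be a known embedding of $z$. Sources are indexed by $g\in G$. For an unknown profile $\omega\ge0$, normalized by $\int\omega=1$, source $g$ draws from

$$
p_g(dz)=\frac{\omega(g^{-1}\bar z)}{\Omega_g}\,p_{\rm test}(dz),\qquad \Omega_g=\int\omega(g^{-1}\bar z)\,p_{\rm test}(dz). \tag{3}
$$

We observe independent pairs $(g_i,z_i)$, where $g_i$ has an unknown density $\lambda$ and $z_i\sim p_{g_i}$. If $G$ has $K$ elements, this gives $K$ databases of random sizes.

**Assumption 1.** Under $p_{\rm test}$, the embedding $\bar z$ has a density $p$. For some $B\ge2$, we have $\omega\le B$ and $1/B\le p,\lambda\le B$.

**Assumption 2.** For some $\kappa\in(0,1]$, we have $\|\rho(\omega)\|_{\rm op}\le1-\kappa$ for every nontrivial $\rho$.

Let $\mathcal P(B,\kappa)$ be the set of triples $(p_{\rm test},\omega,\lambda)$ satisfying both assumptions.

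Assumption 2 is the overlap condition. For finite $G$, it holds for some $\kappa>0$ exactly when the graph joining sources with intersecting supports is connected. It also holds whenever $\omega\ge\kappa$. On connected groups it is automatic.

**Proposition 1.** *If $G$ is connected and $\omega\le B$, then Assumption 2 holds with $\kappa=1/(256B^2)$.*

Put $v(g)=\lambda(g)/\Omega_g$. The pooled observations have law $\bar p(dz)=(v\star\omega)(\bar z)\,p_{\rm test}(dz)$. The ideal debiasing weights are therefore

$$
\frac{dp_{\rm test}}{d\bar p}(z)=\pi^*(\bar z),\qquad \pi^*=\frac1{v\star\omega}. \tag{4}
$$

### 2.2. Guarantees and Limits

Let $\ell$ be a loss with values in $[0,1]$, let $\mathcal H$ be a hypothesis set, and let $\mathcal R(h)=\mathbb E_{p_{\rm test}}\ell(h(x),y)$. The Rademacher complexity under the pooled law is

$$
\mathfrak R_n=\mathbb E\sup_{h\in\mathcal H}\Big|\frac1n\sum_{i=1}^n\epsilon_i\,\ell(h(x_i),y_i)\Big|,
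$$

where the $\epsilon_i$ are independent uniform signs. Under the covering number assumption of CLV21, it is $O(n^{-1/2})$.

**Theorem 1.** *There is an estimator $\hat\pi$, computed from $n$ observations and from $G,B,\kappa$ only, such that on $\mathcal P(B,\kappa)$,*

$$
\big(\mathbb E\|\hat\pi-\pi^*\|_2^2\big)^{1/2}\le B^C\kappa^{-2}\,\delta_n .
$$

*If $\tilde h\in\mathcal H$ minimizes $\sum_i\hat\pi(\bar z_i)\,\ell(h(x_i),y_i)$ over $n$ further observations, then*

$$
\mathbb E\,\mathcal R(\tilde h)-\inf_{h\in\mathcal H}\mathcal R(h)\le B^C\big(\mathfrak R_n+\kappa^{-2}\delta_n\big).
$$

The lower bounds hold already for $z=(x,y)\in G\times\{-1,1\}$ with $\bar z=x$.

**Theorem 2.** *For every $G$ and every $n\ge1$,*

$$
\frac1n+\inf_{\hat\pi}\ \sup_{\mathcal P(2,1/2)}\mathbb E\|\hat\pi-\pi^*\|_2^2\ \ge\ c\,\delta_n^2 .
$$

One might hope to learn well without estimating the weights. When some $r_d$ is infinite, this also fails.

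**Theorem 3.** *Suppose that $r_d=\infty$ for some $d$. Take the 0–1 loss, and let $\mathcal H$ consist of the two constant classifiers. For every $n$ and every possibly randomized rule returning a classifier $\hat h$, not necessarily in $\mathcal H$,*

$$
\sup_{\mathcal P(2,1/2)}\Big(\mathbb E\,\mathcal R(\hat h)-\min_{h\in\mathcal H}\mathcal R(h)\Big)\ge\frac1{16\,(2d)^8}.
$$

By (1), $\delta_n\to0$ exactly when every $r_d$ is finite. Such groups are called *tall* in harmonic analysis (see Hutchinson, 1977). Theorems 1 and 3 therefore show that all VC classes can be learned uniformly over $\mathcal P(2,1/2)$ if and only if $G$ is tall. Among Lie groups, there is no intermediate rate.

**Corollary 1.** *Let $G$ be a compact Lie group.*

1. *If its Lie algebra is semisimple, then $\delta_n=O(n^{-1/2})$.*
2. *If $G$ is connected with simple Lie algebra, or $G=SO(4)$, then $\delta_n^2\le3/n$.*
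3. *If its Lie algebra is not semisimple, then Theorem 3 applies.*

### 2.3. Estimating the Weights

**Convolutions are easier to estimate than their factors.** By (2),

$$
\|e\star f\|_2\le\sup_\rho\|\rho(e)\|_{\rm op}\,\|f\|_2,\qquad \|\rho(f)\|_{\rm op}\le\frac{\|f\|_2}{\sqrt{d_\rho}}.
$$

These are the inequalities behind mixing in quasirandom groups (Gowers, 2008; Babai et al., 2008). The first shows that a factor of a convolution is only needed in a weak norm. The second shows that large representations contribute little to that norm. They lead to the following lemma.

**Lemma 1.** *Let $f=qb$, where $q$ is an unknown probability density, $b$ is a known real function, and $qb^2\le V^2$ for a known $V$. From $m$ independent draws from $q$, one can construct $\tilde f$ such that*

$$
\sup_\rho\mathbb E\|\rho(\tilde f-f)\|_{\rm op}^2\le CV^2\delta_m^2,\qquad \mathbb E\|\tilde f\|_2^2\le CV^2 .
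$$

*For two such functions $f,f'$, estimated from independent samples,*

$$
\mathbb E\|\tilde f\star\tilde f'-f\star f'\|_2^2\le CV^4\delta_m^2.
$$

The lemma does not apply directly to (4), because we have a sample from neither $v$ nor $\omega$. We use it inside an iteration.

**A system with three marginals.** Set $\xi=(\xi_1,\xi_2,\xi_3)=(\bar z^{-1},\,g,\,g^{-1}\bar z)$, so that $\xi_1\xi_2\xi_3$ is the identity. Let $\nu$ be the uniform law on such triples. Under $\nu$, any two coordinates are independent and Haar distributed. The observed law of $\xi$ is

$$
dQ=f_1(\xi_1)f_2(\xi_2)f_3(\xi_3)\,d\nu,\qquad (f_1,f_2,f_3)=(\check p,\,v,\,\omega). \tag{5}
$$

Let $q_j$ be the density of $\xi_j$ under $Q$. For a triple of functions $u=(u_1,u_2,u_3)$, put $f_j^u=q_je^{u_j}$. With indices modulo 3, define

$$
\Gamma_j(u)(t)=e^{u_j(t)}\,(f^u_{j+1}\star f^u_{j+2})(t^{-1})-1+\mathbb I\{j\ne1\}\int u_jq_j . \tag{6}
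$$

The first two terms compare the marginals of $f^u_1f^u_2f^u_3\,d\nu$ with those of $Q$. The last term fixes the scale of the factors. Since we observe draws from each $q_j$, Lemma 1 applies to every convolution in (6).

**The procedure.** Let

$$
U=6\log B,\qquad \beta=\frac{\kappa B^{-78}}{16},\qquad m_i=\Big\lfloor\frac{\beta n}{12}\Big(1-\frac\beta2\Big)^i\Big\rfloor,
$$

and let $T$ be the number of $i\ge0$ with $m_i\ge1$. Start from $u=0$. For $i=T-1,\dots,0$, do the following.

1. Take three fresh batches of $m_i$ observations.
2. From batch $j$, estimate $f_j^u$ by Lemma 1 with $V^2=B^{15}$, and estimate $\int u_jq_j$ by an empirical mean.
3. Substitute these estimates in (6) and take real parts, which gives $\hat\Gamma$.
4. Replace $u$ by $u-\hat\Gamma/(4B^{36})$, clipped pointwise to $[-U,U]$.

Call the result $\hat u$, and set $w(t)=\exp(\hat u_1(t^{-1}))$. At least $n/2$ observations remain. Return $\hat\pi=w/\hat Z$, where $\hat Z$ is the mean of $w(\bar z)$ over these observations.

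## 3. Examples

### 3.1. Cyclic Class Imbalance

In the class imbalance experiment of CLV21, $G$ is cyclic of order $K$ and $\bar z$ is the meta-class of the label. The profile is $\omega(0)=K(1-\gamma)$, $\omega(1)=K\gamma$, and zero elsewhere. Assumption 2 holds for $0<\gamma<1$. Theorem 1 gives the rate $n^{-1/2}$ without using the test proportions or the form of the profile.

For any abelian group with $K$ elements, (1) becomes

$$
\delta_n^2=\frac1n+\min\Big\{1,\frac{\log(1+K/n)}n\Big\}.
$$

Fix $B\ge2$ and $\kappa\le1/2$, and let $K\to\infty$. The weights can then be estimated with uniformly vanishing error if and only if $n/\log K\to\infty$. Almost all the databases may be empty. Once $n\ge K$, the bound is of order $n^{-1/2}$ with a constant free of $K$.

### 3.2. Acquisition Bias on Hue and on Pose

**Hue.** Suppose that $\bar z$ is a hue angle and that the sources differ by a hue rotation. The circle has $r_1=\infty$, so Theorem 3 applies. The target is still identifiable (Appendix A), and it is uniformity over rough profiles that fails. The impossibility persists when the placements are known to be uniformly distributed (Appendix C).

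**Pose.** Suppose that $\bar z\in SO(3)$ is the orientation of an object, $g$ is that of the camera, and an image is retained with a probability depending on the relative pose $g^{-1}\bar z$. By Proposition 1 and Corollary 1, Assumption 1 alone gives

$$
\mathbb E\,\mathcal R(\tilde h)-\inf_{h\in\mathcal H}\mathcal R(h)\le B^C\big(\mathfrak R_n+n^{-1/2}\big). \tag{7}
$$

This cannot be obtained by first approximating $\omega$ uniformly. Even when $p=\lambda=1$, estimating $\omega$ means estimating an arbitrary bounded density, which admits no uniform rate.

**Directions.** Suppose that the embedding takes values in the sphere $S^m$, $m\ge2$, and the sources differ by rotations. Append to each observation a uniformly random rotation that maps the north pole to its embedding. This gives model (3) on $SO(m+1)$, with the same $B$. Hence (7) holds on every such sphere, with a constant independent of $m$.

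## 4. Related Works

**Biased Sampling.** The finite-sample analyses of Laforgue and Clémençon (2019), Kleinberg et al. (2026) and Micaletto (2026) take the biasing functions as known. Gilbert et al. (1999) let them depend on a finite-dimensional parameter. The theorem of CLV21 needs uniform $O(n^{-1/2})$ approximations, and its constants depend on the number of sources. Theorem 1 needs no approximation and allows a continuum of sources. In exchange it assumes symmetry and bounded densities, so it does not contain these results.

**Self-Calibration.** Moving an instrument to separate its response from the scene is an established idea. It is used in flat-fielding (Kuhn et al., 1991). Ahlers et al. (2016) fit a binned three-factor model, analogous to (5), for a cosmic-ray detector rotating with the Earth. These works propose algorithms and do not study minimax rates.

**Multiplicative Densities.** The closest statistical theory concerns densities of the form $f_1(s)f_2(t)f_3(s+t)$ in the plane (Lee et al., 2015; Mammen et al., 2021), where smooth factors are estimated by kernel methods. Root-$n$ estimation of convolutions on the real line is also known under regularity conditions (Schick & Wefelmeyer, 2004). To our knowledge, the rate (1), and the fact that representation growth can replace smoothness in such a model, are new.

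**Scaling to Given Marginals.** System (6) is a multimarginal Schrödinger system. Linear convergence through strong convexity on bounded potentials appears in Carlier (2022). Parametric rates without smoothness are known for bounded costs (Rigollet & Stromme, 2022; Li & Chen, 2025). Those results do not cover our setting, since for infinite $G$ the measure $\nu$ is singular with respect to the product of its marginals. Theorem 2 shows that parametric rates can then fail.

**Borrowed Tools.** Lemma 1 combines the mean estimator of Devroye et al. (2016), its use over many directions (see Lugosi & Mendelson, 2019), and soft thresholding (Donoho & Johnstone, 1994). Geometrically growing batches are standard in optimization (Friedlander & Schmidt, 2012). The random signs and truncation in Appendix B follow an idea of de Leeuw et al. (1977).

## 5. Conclusion

Knowing that the sources are translates of one another can replace knowledge of the biasing functions. Without smoothness, this works uniformly exactly on tall groups, and (1) gives the cost of estimating the weights.

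The results have three limitations. First, the matching lower bound concerns the weights. For the excess risk, we characterize uniform consistency and settle compact Lie groups, but we do not claim that $\delta_n$ is sharp on every group. Second, the powers of $B$ and $\kappa$ are not optimized. Third, Lemma 1 uses nets of size exponential in the dimension of the representations, so a practical version for $SO(3)$ remains to be designed and tested.

## Appendix A. Proof of Theorem 1

We first prove Lemma 1. We then show that the exact iteration contracts, and finally add up the estimation errors.

**Estimating a scalar mean.** Consider $m$ independent copies of a real variable $X$ with mean $\theta$ and $\mathbb EX^2\le\sigma^2$, where $\sigma$ is known. There is an estimator $\hat\theta$ such that

$$
\mathbb P\Big(|\hat\theta-\theta|>24\sigma\sqrt{(1+\zeta)/m}\Big)\le e^{-\zeta}\qquad\text{for all }\zeta\ge0. \tag{8}
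$$

We recall the construction of Devroye et al. (2016). For $k\le m$, take the median of the means of $k$ disjoint blocks of size $\lfloor m/k\rfloor$. Let $I_k$ be the closed interval of radius $12\sigma\sqrt{k/m}$ around it. By Chebyshev's inequality, each block mean misses $\theta$ by more than this radius with probability at most $1/72$. Hence

$$
\mathbb P(\theta\notin I_k)\le2^k\,72^{-k/2}\le4^{-k}.
$$

For $k>m$, set $I_k=[-\sigma,\sigma]$. Let $\hat\theta$ be the midpoint of $\bigcap_{k\ge\hat k}I_k$, where $\hat k$ is the least index making this set nonempty.

Take $k_0=\max(1,\lceil\zeta\rceil)\le1+\zeta$. With probability at least $1-e^{-k_0}$, all $I_k$ with $k\ge k_0$ contain $\theta$. In that case $\hat k\le k_0$, and both $\theta$ and $\hat\theta$ lie in $I_{k_0}$. This proves (8).

**Proof of Lemma 1.** Note that $\|f\|_2^2=\int q\cdot qb^2\le V^2$. Let $L_d=\log(1+r_d/m)$. Call $\rho$ *retained* if its dimension $d$ satisfies $d\le m$ and $L_d\le m$. Only finitely many $\rho$ are retained. For the others, set $\rho(\tilde f)=0$. Their error satisfies

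$$
\|\rho(f)\|_{\rm op}^2\le V^2/d\le V^2\delta_m^2
$$

by (1) and (2).

Fix a retained $\rho$ of dimension $d$. Let $\mathcal N$ be a $1/4$-net of the unit sphere of $\mathbb C^d$ with $|\mathcal N|\le9^{2d}$. Every matrix $A$ satisfies $\|A\|_{\rm op}\le2\max_{\alpha,\alpha'\in\mathcal N}|\mathrm{Re}\langle A\alpha,\alpha'\rangle|$.

For $t\sim q$, the variable $b(t)\,\mathrm{Re}\langle\rho(t)\alpha,\alpha'\rangle$ has mean $\theta_{\alpha\alpha'}=\mathrm{Re}\langle\rho(f)\alpha,\alpha'\rangle$. By (2), its second moment is at most $V^2/d$. Let $\hat\theta_{\alpha\alpha'}$ be the estimator in (8), and let $A_\rho$ minimize

$$
\max_{\alpha,\alpha'\in\mathcal N}\big|\mathrm{Re}\langle A\alpha,\alpha'\rangle-\hat\theta_{\alpha\alpha'}\big|.
$$

Then $\Delta_\rho:=\|A_\rho-\rho(f)\|_{\rm op}\le4\max|\hat\theta_{\alpha\alpha'}-\theta_{\alpha\alpha'}|$. A union bound over at most $e^{9d}$ pairs gives, for a universal $C_1$,

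$$
\mathbb P\Big(\Delta_\rho^2>C_1V^2\,\frac{d+\zeta}{dm}\Big)\le e^{-\zeta}\qquad\text{for all }\zeta\ge0. \tag{9}
$$

Set $\tau_d^2=C_1V^2(2d+L_d)/(dm)$. Define $\rho(\tilde f)$ by replacing each singular value $s$ of $A_\rho$ with $(s-\tau_d)_+$. Then

$$
\mathbb E\|\rho(\tilde f-f)\|_{\rm op}^2\le2\tau_d^2+2\,\mathbb E\Delta_\rho^2\le CV^2\delta_m^2,
$$

which is the first claim.

The ordered singular values of $A_\rho$ and $\rho(f)$ differ by at most $\Delta_\rho$. Therefore

$$
\|\rho(\tilde f)\|_{\rm HS}^2\le2\|\rho(f)\|_{\rm HS}^2+2d\,(\Delta_\rho-\tau_d)_+^2 .
$$

Integrating (9) gives $\mathbb E(\Delta_\rho-\tau_d)_+^2\le\mathbb E(\Delta_\rho^2-\tau_d^2)_+\le C_1V^2e^{-d-L_d}/(dm)$. Since $r_de^{-L_d}\le m$, summing over the retained representations yields

$$
\mathbb E\|\tilde f\|_2^2\le2V^2+2C_1V^2\sum_{d\ge1}de^{-d}\le CV^2 .
$$

Finally, write $\tilde f\star\tilde f'-f\star f'=(\tilde f-f)\star\tilde f'+f\star(\tilde f'-f')$. By (2) and independence, the first term has mean squared norm at most

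$$
\sum_\rho d_\rho\,\mathbb E\|\rho(\tilde f-f)\|_{\rm op}^2\ \mathbb E\|\rho(\tilde f')\|_{\rm HS}^2\le CV^4\delta_m^2 .
$$

The second term is bounded in the same way. ∎

**The solution of the system.** Assumption 1 gives $\Omega_g\in[B^{-1},B]$ and $v\in[B^{-2},B^2]$. By (5),

$$
q_j=f_jc_j,\qquad c_j(t)=(f_{j+1}\star f_{j+2})(t^{-1}).
$$

Each of these convolutions involves a probability density and a function with values in $[B^{-2},B^2]$. Hence $|\log c_j|\le2\log B$. Since $q_2=\lambda$, it follows that $q_j\le B^3$ for all $j$, and also that $q_1\ge B^{-3}$. In particular $q_je^{2u_j}\le B^{15}$ whenever $|u_j|\le U$, as step 2 requires.

Let $\gamma_j=\int q_j\log c_j$ for $j=2,3$, and $\gamma_1=-\gamma_2-\gamma_3$. Set $u_j^*=\gamma_j-\log c_j$. Then

$$
|u_j^*|\le U,\qquad\int u_2^*q_2=\int u_3^*q_3=0,\qquad e^{u_1^*(t^{-1})}=e^{\gamma_1}\pi^*(t). \tag{10}
$$

We work in the real Hilbert space $\bigoplus_jL^2(q_j)$, with norm $\|\cdot\|$. For an element $\phi$ of this space, write

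$$
S\phi=\sum_j\phi_j(\xi_j),\qquad \mu_j(\phi)=\int\phi_jq_j.
$$

Since $\sum_j\gamma_j=0$, we have $\prod_jf_j^u(\xi_j)\,d\nu=e^{S(u-u^*)}dQ$. Thus (6) and (10) give

$$
\langle\Gamma(u),\phi\rangle=\mathbb E_Q\big[(e^{S(u-u^*)}-1)\,S\phi\big]+\sum_{j=2,3}\mu_j(u-u^*)\,\mu_j(\phi). \tag{11}
$$

**Contraction.** Let $d\nu'=\omega(\xi_3)\,d\nu$. Under $\nu'$, each of $\xi_1$ and $\xi_2$ is Haar distributed and, taken alone, independent of $\xi_3$. For $\phi_1,\phi_2$ with Haar mean zero, Assumption 2 and (2) give

$$
\big|\mathbb E_{\nu'}[\phi_1(\xi_1)\phi_2(\xi_2)]\big|=\Big|\int\check\phi_1\cdot(\phi_2\star\omega)\Big|\le(1-\kappa)\|\phi_1\|_2\|\phi_2\|_2 .
$$

Hence $\mathrm{Var}_{\nu'}(S\phi)\ge\kappa\sum_j\mathrm{Var}_{\nu'}\phi_j(\xi_j)$ for every $\phi$. Now $dQ/d\nu'\in[B^{-3},B^3]$, and $\mathrm{Var}\,X=\min_a\mathbb E(X-a)^2$. Therefore

$$
\mathrm{Var}_Q(S\phi)\ge\kappa B^{-6}\sum_j\mathrm{Var}_Q\,\phi_j(\xi_j). \tag{12}
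$$

Fix $u$ with all $|u_j|\le U$, and put $\psi=\int_0^1e^{sS(u-u^*)}ds\in[B^{-36},B^{36}]$. By (11), $\Gamma(u)=H(u-u^*)$, where $H$ is the self-adjoint operator with quadratic form

$$
\langle H\phi,\phi\rangle=\mathbb E_Q[\psi\,(S\phi)^2]+\mu_2(\phi)^2+\mu_3(\phi)^2 .
$$

Combining (12) with the inequality $\sum_j\mu_j^2\le4[(\sum_j\mu_j)^2+\mu_2^2+\mu_3^2]$, we obtain

$$
\tfrac14\kappa B^{-42}\|\phi\|^2\le\langle H\phi,\phi\rangle\le4B^{36}\|\phi\|^2 .
$$

Consequently,

$$
\Big\|u-\frac{\Gamma(u)}{4B^{36}}-u^*\Big\|\le(1-\beta)\,\|u-u^*\|. \tag{13}
$$

In particular, $u^*$ is the only zero of $\Gamma$ with all $|u_j|\le U$. So $\pi^*$ and $p_{\rm test}$ are identifiable on every $G$.

**Accumulating the errors.** Consider the step with batch size $m_i$. Conditionally on the past, Lemma 1 and the bounds $q_j\le B^3$, $|u_j|\le U$ give

$$
\mathbb E\|\hat\Gamma-\Gamma(u)\|^2\le B^C\delta_{m_i}^2.
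$$

Clipping does not increase the distance to $u^*$. By (13) and Minkowski's inequality,

$$
\big(\mathbb E\|\hat u-u^*\|^2\big)^{1/2}\le\sqrt3\,U(1-\beta)^T+B^C\sum_{i<T}(1-\beta)^i\delta_{m_i}.
$$

For $m\le n$, concavity gives $\log(1+r_d/m)\le(n/m)\log(1+r_d/n)$, so $\delta_m\le(n/m)\delta_n$. The definitions of $m_i$ and $T$ give

$$
\frac n{m_i}\le\frac{24}\beta\Big(1-\frac\beta2\Big)^{-i}\quad(i<T),\qquad\Big(1-\frac\beta2\Big)^T<\frac{12}{\beta n}.
$$

Using $1-\beta\le(1-\beta/2)^2$ and summing the geometric series, we get

$$
\big(\mathbb E\|\hat u-u^*\|^2\big)^{1/2}\le B^C\kappa^{-2}\delta_n.
$$

**Weights and excess risk.** By (10) and $q_1\ge B^{-3}$, we have $\|w-e^{\gamma_1}\pi^*\|_2\le B^C\|\hat u-u^*\|$. Since $\mathbb E_{\bar p}\,\pi^*(\bar z)=1$, we also have

$$
\mathbb E(\hat Z-e^{\gamma_1})^2\le B^C\big(n^{-1}+\mathbb E\|\hat u-u^*\|^2\big).
$$

The quantities $w$, $\hat Z$ and $e^{\gamma_1}$ all lie in $[B^{-6},B^6]$. The first claim of the theorem follows, and $\hat\pi\le B^{12}$.

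For the second claim, condition on $\hat\pi$. The pooled density of $\bar z$ is at most $B^3$. Symmetrization, the contraction principle and (4) give

$$
\mathbb E\sup_{h\in\mathcal H}\Big|\frac1n\sum_i\hat\pi(\bar z_i)\ell(h(x_i),y_i)-\mathcal R(h)\Big|\le2B^{12}\,\mathfrak R_n+B^3\|\hat\pi-\pi^*\|_2 .
$$

The excess risk is at most twice this supremum. ∎

## Appendix B. Proof of Theorem 2

Let $C_0$ be a large universal constant. Dimensions with $r_d\le C_0n$ contribute $O(1/n)$ to (1). Fix $d$ with $r_d>C_0n$, and set

$$
L=\min\{n,\log(1+r_d/n)\}\ge1,\qquad s=\lceil64n/L\rceil\le65n/L .
$$

It suffices to prove that the minimax squared error is at least $cL/(dn)$.

Let $\Sigma$ be a set of $N$ nontrivial irreducible representations of dimension $d$. Take all of them if $r_d$ is finite, and take $N$ finite but sufficiently large otherwise. If $C_0$ is large enough,

$$
\Lambda:=\log\frac N{65s}\ge\max\{L/2,\,16\}. \tag{14}
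$$

We hide a subset of $\Sigma$ in the profile, and show that accurate weights would reveal too much of it.

**Bounded profiles with large coefficients.** We claim that for every $J\subset\Sigma$ of size $s$, there is a real function $W$ with $\int W=0$, $|W|\le14$, $\|W\|_2\le1$, and

$$
\|\rho(W)\|_{\rm op}^2\ge\frac1{16ds}\quad\text{for at least }s/4\text{ elements }\rho\in J. \tag{15}
$$

For a unit vector $\alpha$ and a uniformly random unit vector $\alpha'$ in $\mathbb C^d$, we have $\mathbb E|\langle\alpha,\alpha'\rangle|^4=2/(d(d+1))$. By averaging, each $\rho$ therefore has a coefficient $\varphi_\rho(t)=\sqrt d\,\langle\rho(t)\alpha,\alpha'\rangle$ with $\int|\varphi_\rho|^4\le2$. These functions are orthonormal.

For random signs and complex numbers $a_\rho$, we have $\mathbb E|\sum_{\rho\in J}\epsilon_\rho a_\rho|^4\le3s\sum_{\rho\in J}|a_\rho|^4$. Hence some choice of signs makes $F=s^{-1/2}\sum_{\rho\in J}\epsilon_\rho\varphi_\rho$ satisfy $\int|F|^4\le6$.

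Let $F'=F\,\mathbb I\{|F|\le7\}$. Then $\|F-F'\|_2^2\le6/49<1/8$. By Bessel's inequality, $|\langle F',\varphi_\rho\rangle|\ge1/(2\sqrt s)$ for at least $s/2$ elements of $J$. So one of $\mathrm{Re}\,F'$ and $\mathrm{Im}\,F'$ has inner product of modulus at least $1/(4\sqrt s)$ with at least $s/4$ of the $\varphi_\rho$. Subtracting its mean gives $W$.

**The models.** Let $\epsilon=1/28$. Take $p=1$, $\omega=1+\epsilon W$, $\lambda=\check\omega$, and let $y$ be an independent uniform sign. This model belongs to $\mathcal P(2,1/2)$, and $\Omega_g=1$. The function $a:=1/\pi^*=\check\omega\star\omega$ satisfies

$$
\|\rho(a)\|_{\rm op}=\epsilon^2\|\rho(W)\|_{\rm op}^2\qquad(\rho\in\Sigma).
$$

We may clip any estimator $\hat\pi$ to $[2/3,2]$, which contains the values of $\pi^*$. Then $\hat a=1/\hat\pi$ satisfies $\|\hat a-a\|_2\le\frac94\|\hat\pi-\pi^*\|_2$.

**Accurate weights reveal part of $J$.** Set $b=\epsilon^2/(16ds)$, and define

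$$
\hat J=\{\rho\in\Sigma:\|\rho(\hat a)\|_{\rm op}\ge b/2\},\qquad\mathcal E=\big\{\|\hat a-a\|_2^2\le sdb^2/128\big\}.
$$

On $\mathcal E$, by (2), at most $s/8$ elements of $\Sigma$ satisfy $\|\rho(\hat a-a)\|_{\rm op}>b/4$. Since $\|W\|_2\le1$, at most $64s$ elements satisfy $\|\rho(a)\|_{\rm op}\ge b/4$. Together with (15), this shows that $\mathcal E$ implies

$$
|\hat J|\le65s\qquad\text{and}\qquad|\hat J\cap J|\ge s/8. \tag{16}
$$

**Change of measure.** Draw $J$ uniformly. Suppose first that the data come from the model $p=\omega=\lambda=1$, independently of $J$. A union bound over subsets of $J$ and (14) show that (16) has probability at most

$$
2^s(65s/N)^{s/8}\le e^{-s\Lambda/16}\le e^{-2n}.
$$

The likelihood ratio of each actual model to this one is at most $(9/4)^n\le e^n$. Hence $\mathcal E$ has probability at most $e^{-n}<1/2$, on average over $J$. For some $J$, therefore,

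$$
\mathbb E\|\hat\pi-\pi^*\|_2^2\ge c\,sdb^2\ge\frac c{ds}\ge\frac{cL}{dn}.\qquad ∎
$$

## Appendix C. Proof of Theorem 3

We construct targets with unbalanced labels whose observed laws converge weakly to a law with balanced labels.

**Weak limits.** Take infinitely many distinct nontrivial irreducible representations of dimension $d$. Regard them as real orthogonal representations $O^1,O^2,\dots$ of dimension $D=2d$. By orthogonality, each entry $O^m_{ij}$ has mean zero and tends weakly to zero in $L^2(G)$ as $m\to\infty$.

Consider the three factors

$$
O^m_{ij}(\xi_1),\qquad O^m_{jk}(\xi_2),\qquad O^m_{ki}(\xi_3).
$$

Any two coordinates are independent under $\nu$. So each factor, and each product of two of them, tends weakly to zero in $L^2(\nu)$. After passing to a subsequence, the product of all three has a weak limit $M_{ijk}$, for every $i,j,k$. Since $\xi_1\xi_2\xi_3$ is the identity, the sum of these triple products over $i,j,k$ is $\mathrm{tr}\,I=D$. Hence

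$$
\sum_{i,j,k}M_{ijk}=D\qquad\nu\text{-almost everywhere}. \tag{17}
$$

**The models.** Give each label $(i,j,k)$ its own index $m(i,j,k)$, and put

$$
F_1=\sum_{i,j,k}O_{ij}^{m(i,j,k)},\qquad F_2=\sum_{i,j,k}O_{jk}^{m(i,j,k)},\qquad F_3=\sum_{i,j,k}O_{ki}^{m(i,j,k)} .
$$

Let $\epsilon=1/(2D^3)$, $\tau=\epsilon^3D$ and $\eta=\epsilon F_1-\tau$, so that $|\eta|\le1$. For a sign $\varsigma$ to be chosen, take

$$
p=1,\qquad\mathbb E_{p_{\rm test}}[y\mid x]=\varsigma\,\eta(x^{-1}),\qquad\lambda=1+\epsilon F_2,\qquad\omega=1+\epsilon F_3 .
$$

This model belongs to $\mathcal P(2,1/2)$. The best constant classifier has risk $(1-\tau)/2$. Let $P_0$ be the product of $\nu$ and the uniform law on $\{-1,1\}$. The density of an observation $(\xi,y)$ with respect to $P_0$ is

$$
\mathcal L=\big(1+\varsigma y\,\eta(\xi_1)\big)\big(1+\epsilon F_2(\xi_2)\big)\big(1+\epsilon F_3(\xi_3)\big).
$$

Expand this product and send the indices $m(i,j,k)$ to infinity one after another. Every monomial in which some label occurs exactly once or twice has weak limit zero. By (17), the iterated weak limit of $\mathcal L$ is

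$$
1+\varsigma y\,(\epsilon^3D-\tau)=1.
$$

That of $\eta$ is $-\tau$.

The weak topology is metrizable on bounded subsets of a separable Hilbert space. So there is a sequence of such models with $\mathcal L_l\rightharpoonup1$ and $\eta_l\rightharpoonup-\tau$. Tensor products of bounded weakly convergent sequences converge weakly. Therefore $\mathcal L_l^{\otimes n}\otimes\check\eta_l\rightharpoonup-\tau$ for each fixed $n$.

**The risk.** Let $\bar h$ be the expectation of $\int\hat h$ when the data have law $P_0^{\otimes n}$. Choose $\varsigma$ so that $\varsigma\bar h\ge0$. Since $\mathcal R(\hat h)=\frac12(1-\varsigma\int\hat h\,\check\eta_l)$, we obtain

$$
\mathbb E\,\mathcal R(\hat h)\longrightarrow\tfrac12(1+\varsigma\tau\bar h)\ge\tfrac12\qquad(l\to\infty).
$$

The supremum of the excess risk is thus at least $\tau/2=1/(16D^8)$. ∎

**Uniform placements on the circle.** Take $\lambda=1$ and $p=\omega=1+\frac12\cos$. Then $\Omega_g=1+\frac18\cos g$ and $\int\cos(g)\,\Omega_g^{-1}dg<0$, so $a=v\star\omega$ is not constant. Hence there is a regression function $\eta$, with values in $[-1,1]$, such that $\int\eta ap=0$ and $\int\eta p=-\tau<0$ for some $\tau$.

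Replace $p(t),\omega(t),\eta(t)$ by $p(lt),\omega(lt),\eta(lt)$, for an integer $l\to\infty$. By the Riemann–Lebesgue lemma, the density of an observation tends weakly to $1+\varsigma y\int\eta ap=1$, while $(\eta p)(l\,\cdot)\rightharpoonup-\tau$. The preceding paragraph again gives the lower bound $\tau/2$ for every $n$.

## Appendix D. Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** Fix a nontrivial $\rho$ and unit vectors $\alpha,\alpha'$. Put $\epsilon=1/(8B)$. The orbit $\rho(G)\alpha$ has Haar mean zero, so it contains a point at distance at least $\sqrt2$ from $\alpha$. As it is connected, it contains points at every distance $0,4\epsilon,8\epsilon,\dots$ from $\alpha$, up to $1$.

The open balls of radius $2\epsilon$ around these points are disjoint, and there are at least $1/(4\epsilon)$ of them. By invariance, all balls of this radius centred on the orbit have the same probability of containing $\rho(t)\alpha$, for Haar distributed $t$. That probability is therefore at most $4\epsilon$.

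All orbit points at distance less than $\epsilon$ from $\alpha'$ lie in one such ball. So the set $\{t:\|\rho(t)\alpha-\alpha'\|<\epsilon\}$ has $\omega$-mass at most $4B\epsilon=1/2$. It follows that

$$
\mathrm{Re}\langle\rho(\omega)\alpha,\alpha'\rangle=1-\frac12\int\omega(t)\,\|\rho(t)\alpha-\alpha'\|^2dt\le1-\frac{\epsilon^2}4=1-\frac1{256B^2}.\qquad ∎
$$

**Proof of Corollary 1.** Let $G^0$ be the identity component of $G$, and let $k$ be its index.

Suppose first that $G^0$ is semisimple of rank $l$. Its irreducible representations are determined by highest weights $(m_1,\dots,m_l)\in\mathbb N^l$. In Weyl's dimension formula every factor is at least one, and the simple roots contribute the factors $m_i+1$. So dimension at most $d$ forces $\sum_im_i\le d$. The number of such representations is at most $\binom{l+d}d\le(l+1)^d$.

By Frobenius reciprocity, every irreducible representation of $G$ of dimension $d$ occurs in the representation induced from one of these. Each induced representation has at most $k$ irreducible constituents. Hence $r_d\le k(l+1)^d$, and (1) gives the first claim.

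If $G$ is connected with simple Lie algebra, a nontrivial representation is injective on that algebra, so its dimension satisfies $d\ge l$. Then $r_d\le\binom{2d}d\le4^d$. For $SO(4)$ we have $l=2$, so $r_d\le3^d$. In both cases $\delta_n^2\le(1+\log5)/n\le3/n$.

Finally, if $G^0$ is not semisimple, it has a nontrivial torus as a quotient, and hence infinitely many one-dimensional characters. Each occurs in the restriction of an irreducible representation of $G$ of dimension at most $k$. Each such restriction contains at most $k$ characters. Therefore $r_d=\infty$ for some $d\le k$. ∎
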